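\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\suf}{suf}

\begin{document}

\title[A learner that is almost always wrong]{How Random is a Sequence on which a Learner is Almost Always Wrong?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x^{(n)}$ be an arbitrary binary sequence. A learner predicts each
bit by finding the longest suffix of the past that has occurred before
and copying the bit that followed it. If the earlier occurrences
disagree, it tosses a coin. Suppose that its expected rate of correct
predictions is at most $\eta$. We prove that no Markov rule with
$O(\eta n)$ states can then select from $x^{(n)}$ a subsequence whose
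imbalance exceeds $\epsilon n$, where $\epsilon\to0$ as $\eta\to0$. In
particular, a sequence on which the learner is almost always wrong is
normal. It suffices that $\log(1/\eta)$ be quasi-polynomial in
$1/\epsilon$, and it must be at least linear. The coin matters: we
construct a sequence with frequency $25/48$ of $1$s on which the learner
that copies the most recent occurrence is almost always wrong. If a
learner is always wrong, however, the treatment of ties is immaterial.
This yields the Ehrenfeucht--Mycielski balance conjecture, with a rate.
\end{abstract}

\maketitle

\section{Overview}

Let $x^{(n)}=x_1\ldots x_n$ be a binary sequence and write
$x[a,b]=x_a\ldots x_b$. No probability law is assumed. The \emph{match
length} $m(t)$ is the length of the longest suffix of $x[1,t]$ that also
ends at some time $s$ with $0\le s<t$. These times $s$ are the
\emph{precedents} of $t$, and $x_{s+1}$ is the \emph{follower} of $s$.
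For example, in $01001101$ we have $m(8)=2$, and the precedents $2$ and
$5$ have followers $0$ and $1$.

A \emph{longest-match learner} is a Markov learner which at each time
uses the highest order for which it has data. If all precedents of $t$
have the same follower, it predicts this bit for $x_{t+1}$. Otherwise
there is a \emph{tie}. The \emph{coin-tossing learner} settles a tie by a
fair coin. The \emph{recency learner} copies the follower of the latest
precedent.

Following Ratsaby \cite{R}, we measure randomness by letting a Markov
decision rule act as a selection rule. Given $k\ge1$ and
$d:\{0,1\}^k\to\{0,1\}$, let $\xi^{(\nu)}=\xi_1\ldots\xi_\nu$ consist of
the bits $x_{t+1}$, $k\le t<n$, for which $d(x[t-k+1,t])=0$. This is the
error sequence of $d$ at its $0$-predictions. In \cite{R} the data come
from a Markov source, and the question is how stable the frequency of
$1$s in $\xi^{(\nu)}$ is. We ask whether mistakes alone can produce such
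stability.

\emph{Inverse problem}: All that is known about $x^{(n)}$ is that a
longest-match learner errs on nearly all of its bits. Must the frequency
of $1$s in every long subsequence $\xi^{(\nu)}$ be close to $1/2$?

We show that the answer is yes for the coin-tossing learner and no for
the recency learner.

\section{Introduction}

Prediction by the longest match underlies the compression scheme PPM*
\cite{CT}. A variant that uses a shorter suffix is analysed for mixing
sources in \cite{JSA}. On individual sequences there are randomized
learners that do asymptotically as well as every Markov rule \cite{FMG},
and for them the inverse problem is immediate. A longest-match learner
has no such guarantee, since it usually relies on a single observation.

The problem has been studied for one sequence. Ehrenfeucht and Mycielski
\cite{EM} start with $010$ and always append the bit that the recency
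learner does not predict. Their \emph{balance conjecture} states that the
frequency of $1$s tends to $1/2$. Sutner \cite{S} placed its limit points
in $[0.11,0.89]$, and Kieffer and Szpankowski \cite{KS} placed them in
$[1/4,3/4]$. Bounds for words of length two are given in \cite{KN}.

We first express the learner's performance through the match length.
Clearly $m(t+1)\le m(t)+1$. Call $t$ a \emph{rise} if equality holds, and
let $D_n$ be the number of rises with $1\le t<n$. Since $m(1)=0$,
\begin{equation}\label{eq:var}
\max_{t\le n}m(t)\le D_n,\qquad \sum_{1\le t<n}|m(t+1)-m(t)|\le2D_n.
\end{equation}
A time $t$ is a rise exactly when some precedent has follower $x_{t+1}$.
At a rise the coin-tossing learner is right with probability at least
$1/2$. At any other time every longest-match learner is wrong. Hence the
expected number of correct predictions of the coin-tossing learner lies
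between $D_n/2$ and $D_n$, and we state our results in terms of $D_n$.

\emph{Problem setting}: Logarithms and entropies are in base $2$. Let
$0<\epsilon\le1/2$ and put
\[
\eta(\epsilon)=\exp\left(-2^{C\log^2(1/\epsilon)}\right),
\]
where $C$ is a sufficiently large absolute constant. The sequence
$x^{(n)}$ is arbitrary, and the rule $d$ may depend on all of it. An
infinite sequence is \emph{normal} if every word $w$ has limiting
frequency $2^{-|w|}$ in it.

\begin{thm}\label{Th1}
Suppose that $D_n\le\eta(\epsilon)n$. Then for every $k\ge1$ with
$2^k\le\eta(\epsilon)n$ and every rule $d$ of order $k$ that selects
$\nu\ge1$ bits,
\[
\left|\frac1\nu\sum_{j=1}^{\nu}\xi_j-\frac12\right|\le\frac{\epsilon n}{\nu}.
\]
In particular, an infinite sequence on which the expected error rate of
the coin-tossing learner tends to $1$ is normal.
\end{thm}

The next result shows that $\eta$ has to be exponentially small, and that
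the coin cannot be replaced by recency.

\begin{thm}\label{Th2}
\emph{(a)} For every sufficiently small $\epsilon>0$ there are
arbitrarily long sequences $x^{(n)}$ with $D_n\le2^{-1/(50\epsilon)}n$
whose frequency of $1$s is below $1/2-\epsilon$.

\emph{(b)} There is an infinite sequence whose frequency of $1$s tends to
$25/48$ and on which the error rate of the recency learner tends to $1$.
\end{thm}

When the learner is never right, rises turn out to be rare however ties
are settled. Theorem \ref{Th1} then gives the following.

\begin{cor}\label{Cor}
Suppose that, after an arbitrary finite training sequence, some
longest-match learner errs on every bit. Then the sequence is normal, and
the frequency of $1$s in $x^{(n)}$ is
$1/2+O\bigl(2^{-c\sqrt{\log\log\log n}}\bigr)$ for an absolute $c>0$. In
particular this holds for the Ehrenfeucht--Mycielski sequence.
\end{cor}

Some remarks precede the proofs.
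\begin{enumerate}
\item For fixed $\epsilon$, the bound of Theorem \ref{Th1} does not
deteriorate with the order $k$, which may be as large as $\log n-O(1)$.
\item For the best possible $\eta$, the quantity $\log(1/\eta)$ lies
between a linear and a quasi-polynomial function of $1/\epsilon$. We do
not know whether it is polynomial. The rate in Corollary \ref{Cor} is
presumably far from the truth.
\item By Theorem \ref{Th2}(b), the balance conjecture becomes false if
the defining rule may be broken on a set of density zero. So it cannot be
proved by an argument that is insensitive to such sets.
\item The proof of Theorem \ref{Th1} shows that where $m$ is locally
constant, the occurrences of a word obey an exact linear law over
$\mathbb F_2$. The same Pascal-triangle structure appears in Lempel's
homomorphism of de Bruijn graphs \cite{L} and in Faure's sequences
\cite{F}. We show that this law is incompatible with bias, using
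Pl\"unnecke's inequality and an entropy estimate suggested by Ar\i kan's
polarization \cite{A}.
\end{enumerate}

\section{Proof of Theorem \ref{Th1}}

Let $q$ be a positive integer, to be chosen at the end, and put
\[
r=q^2,\qquad J=2^{r+3},\qquad N=J^3.
\]
We identify an occurrence of a word with the time at which it ends. The
occurrence $t$ of a word $w$ is its first one if and only if $|w|>m(t)$.

Call a nonempty word $c$ that occurs in $x^{(n)}$ \emph{clean} if
\begin{enumerate}
\item[(i)] every occurrence of $c$ has at least $N+1$ bits of $x^{(n)}$
on each side, and
\item[(ii)] for every occurrence $t$ except the first, the function $m$
on $[t,t+N+1]$ is either constant or everywhere larger than $|c|+N$.
\end{enumerate}
At most $2(N+1)D_n$ words of length at most $D_n$ violate (i). Suppose
that (ii) fails at $t$. Since $m(t)\ge|c|$, there is $s\in[t,t+N]$ with
$m(s)\ne m(s+1)$ such that the closed interval between these two values
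meets $[|c|,|c|+N]$. Given $s$, there are $N+1$ choices of $t$ and at
most $(N+2)|m(s+1)-m(s)|$ choices of $|c|$. By (\ref{eq:var}),
\begin{equation}\label{eq:unclean}
\#\{c:\ 1\le|c|\le D_n,\ c\text{ occurs and is not clean}\}\le2(N+3)^2D_n.
\end{equation}

Fix a clean word $c$. Its \emph{points} are its first occurrence, to
which we give the \emph{level} $\ell=-1$, and the occurrences $t$ whose
level $\ell(t)=m(t)-|c|$ lies in $[0,N]$. For an occurrence $t$ and
$a,b\ge0$ with $a+b\le N+1$, let $W_{a,b}(t)$ be $c$ together with the
$a$ bits before it and the $b$ bits after it. By (ii),
\begin{equation}\label{eq:first}
W_{a,b}(t)\text{ is a first occurrence}\iff
t\text{ is a point and }a+b>\ell(t).
\end{equation}
For distinct points $t,t'$, let $\alpha(t,t')$ and $\beta(t,t')$ be the
numbers of consecutive bits on which they agree to the left and to the
right of $c$. By (\ref{eq:first}), both are at most the level of the
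later point.

Let $V$ be the space of polynomials in $\mathbb F_2[z]$ of degree at most
$N$, and put $y=1+z$. The \emph{depth} of $F\in V$ is the exponent of the
largest power of $y$ that divides $F$; the depth of $0$ is infinite. Call
$U\subset V$ \emph{closed} if
\[
F\in U\text{ has depth }j\le N\quad\Longrightarrow\quad
F+z^by^j\in U\ \text{ for all }0\le b\le N-j.
\]
Write $U_j$ for the set of elements of $U$ of depth $j$.

\begin{lem}\label{lem:linear}
One can assign a polynomial $F_t\in V$ to each point $t$ of $c$ so that:
\begin{enumerate}
\item[(a)] $F_t=0$ at the first occurrence, and otherwise $F_t$ has depth
$N-\ell(t)$;
\item[(b)] for $t\ne t'$, the sum $F_t+F_{t'}$ has lowest term
$z^{\beta(t,t')}$ and highest term $z^{N-\alpha(t,t')}$;
\item[(c)] the set $U(c)$ of all the $F_t$ is closed.
\end{enumerate}
\end{lem}

\begin{proof}
We treat the points in order of time. Let $t$ have level $\ell\ge0$. For
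$0\le b\le\ell$, let $t_b$ be the earliest occurrence of $c$ with
$W_{\ell-b,b}(t_b)=W_{\ell-b,b}(t)$. By (\ref{eq:first}), $t_b$ is an
earlier point of level less than $\ell$, and
\[
\alpha(t,t_b)=\ell-b,\qquad\beta(t,t_b)=b.
\]
For $b<\ell$ it follows that $\alpha(t_b,t_{b+1})=\ell-b-1$ and
$\beta(t_b,t_{b+1})=b$. By induction, $F_{t_b}+F_{t_{b+1}}$ has lowest
term $z^b$, has degree $b+N-\ell+1$, and is divisible by $y^{N-\ell+1}$.
Therefore
\[
F_{t_b}+F_{t_{b+1}}=z^by^{N-\ell+1}=z^by^{N-\ell}+z^{b+1}y^{N-\ell}.
\]
Thus $F_t:=F_{t_b}+z^by^{N-\ell}$ does not depend on $b$. This gives (a)
and (c) for $t$.

The assertion on lowest terms holds for the pair $t,t_\ell$. Let $t'$ be
another earlier point. If $\beta(t',t_\ell)=\ell$ then, the alphabet
being binary, $\beta(t,t')>\ell$, which is impossible. Hence
$\beta(t',t_\ell)\ne\ell$, and both $\beta(t,t')$ and the lowest exponent
in $F_t+F_{t'}$ equal $\min\{\ell,\beta(t',t_\ell)\}$. The same argument
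with $t_0$ and $\alpha$ gives the highest terms.
\end{proof}

We next show that if a closed set has not too many more elements at depth
$2J$ than at depth $0$, then it has nearly $2^N$ elements at depth $0$,
on the exponential scale. Two tools are needed. The first is
Pl\"unnecke's inequality in the form given by Petridis. Here $hB$ denotes
the $h$-fold sumset of $B$.

\begin{lem}[\cite{P}]\label{lem:P}
Let $A,B$ be finite nonempty subsets of an abelian group with
$|A+B|\le K|A|$. There is a nonempty $A'\subset A$ such that
$|A'+hB|\le K^h|A'|$ for all $h\ge0$.
\end{lem}

The second concerns random bits indexed by the cube $\{0,1\}^r$. A
\emph{subcube with directions} $I\subset[r]=\{1,\ldots,r\}$ is obtained
by fixing the coordinates outside $I$. Given a family $\mathcal G$ of
subsets of $[r]$, let $L(I)$ be the largest size of a chain of proper
subsets of $I$ that all belong to $\mathcal G$.

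\begin{lem}\label{lem:flip}
Let $X=(X_\gamma)_{\gamma\in\{0,1\}^r}$ be random bits with joint law $p$.
Suppose that $p(u+1_Q)\ge p(u)/\Lambda$ for all $u$ and all subcubes $Q$
whose set of directions is in $\mathcal G$. Put
$\kappa=(1+1/\Lambda)^{-1/2}$. Then, for $I$ uniform among the subsets of
$[r]$,
\[
H(X)\ge2^r\left(1-\E\,\kappa^{L(I)}\right).
\]
\end{lem}

\begin{proof}
Fix a subcube $Q$ with directions $I$ and condition on the bits outside
$Q$. The hypothesis still holds for subcubes of $Q$. Choose signs
$\sigma_\gamma$ with $\sigma_\gamma\E(-1)^{X_\gamma}\ge0$. For
$Q'\subset Q$, let $Z(Q')$ be the average of
$\sigma_\gamma(-1)^{X_\gamma}$ over $\gamma\in Q'$. Extend a chain that
attains $L(I)$ to a maximal chain
$\emptyset=I_0\subset\cdots\subset I_{|I|}=I$. Let $e_i$ be the mean of
$\E Z(Q')^2$ over the subcubes $Q'\subset Q$ with directions $I_i$, so
that $e_0=1$.

A subcube with directions $I_{i+1}$ has two halves $Q',Q''$ with
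directions $I_i$, and
\[
\E\Bigl(\frac{Z(Q')+Z(Q'')}2\Bigr)^2+\E\Bigl(\frac{Z(Q')-Z(Q'')}2\Bigr)^2
=\frac{\E Z(Q')^2+\E Z(Q'')^2}2.
\]
Hence $e_{i+1}\le e_i$. Flipping all bits of $Q''$ exchanges the two
squares on the left. So if $I_i\in\mathcal G$, the second expectation is
at least $1/\Lambda$ times the first, and $e_{i+1}\le\kappa^2e_i$. The
average of $|\E(-1)^{X_\gamma}|$ over $Q$ equals $\E Z(Q)$ and is
therefore at most $\kappa^{L(I)}$. Every bit satisfies
$H(X_\gamma)\ge1-|\E(-1)^{X_\gamma}|$. Writing $Q(\gamma,I)$ for the
subcube through $\gamma$ with directions $I$, we obtain
\begin{equation}\label{eq:rows}
\sum_\gamma H\bigl(X_\gamma\mid\text{bits outside }Q(\gamma,I)\bigr)
\ge2^r\bigl(1-\kappa^{L(I)}\bigr).
\end{equation}

Now fix $\omega\in\{0,1\}^r$ and expand $H(X)$ by the chain rule in order
of increasing Hamming distance from $\omega$. Let $I$ be the set of
coordinates on which $\gamma$ and $\omega$ agree. All other elements of
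$Q(\gamma,I)$ are farther from $\omega$ than $\gamma$ is. So the term of
$\gamma$ in the chain rule is at least
$H(X_\gamma\mid\text{bits outside }Q(\gamma,I))$. For uniform $\omega$
and fixed $\gamma$, the set $I$ is uniform. Averaging over $\omega$ and
using (\ref{eq:rows}) proves the lemma.
\end{proof}

\begin{lem}\label{lem:expand}
There are absolute constants $c_0,C_0>0$ such that if $U$ is closed,
$U_0\ne\emptyset$ and $|U_{2J}|\le2^J|U_0|$, then
$\log|U_0|\ge(1-C_02^{-c_0q})N$.
\end{lem}

\begin{proof}
For each of the $J$ odd integers $j\in[1,2J)$ put
\[
B_j=\{0\}\cup\{z^by^j:0\le b\le N-j\}.
\]

\emph{Step 1: a small sumset.} Let $j<2J$ be even, $F\in U_j$ and
$0\le b'\le N-j-1$. The powers $z^b$, $0\le b\le3$, give all four
residues modulo $y^3$ that are congruent to $1$ modulo $y$. So for one of
them
\[
F+z^by^j\equiv y^{j+1}+(b'+1)y^{j+2}\pmod{y^{j+3}}.
\]
This polynomial lies in $U_{j+1}$, and adding $z^{b'}y^{j+1}$ to it gives
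an element of $U_{j+2}$. Hence
\[
U_j+B_{j+1}\subset U_{j+2}+\{z^by^j:0\le b\le3\}+\{0,y^{j+1}\},
\]
where the last summand accounts for $0\in B_{j+1}$. Iterating,
\[
\Bigl|U_0+\sum_{j\text{ odd}}B_j\Bigr|\le8^J|U_{2J}|\le2^{4J}|U_0|.
\]

\emph{Step 2: a slowly varying distribution.} By Lemma \ref{lem:P} there
is a nonempty $A_1\subset U_0$ with
$|A_1+\sum_jJB_j|\le2^{4J^2}|A_1|$. Start with $A_1$. As long as there is
an unused odd $j$ such that adding $JB_j$ multiplies the size of the
current set by more than $2^{32J}$, add it. At most $J/8$ indices get
used, and the final set $A_2$ satisfies $|A_2|\le2^{4J^2}|U_0|$. Call the
unused odd indices in $[1,2J)$ \emph{good}, and put
\[
B=\bigcup_{j\text{ good}}B_j,\qquad B^*=\bigcup_{j\text{ good}}JB_j.
\]
Then $|A_2+B^*|\le J2^{32J}|A_2|\le2^{33J}|A_2|$. Grouping summands by
their index shows that $hB\subset(\lfloor h/J\rfloor+J)B^*$. By Lemma
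\ref{lem:P} there is a nonempty $A_3\subset A_2$ with
\[
|A_3+hB|\le2^{33(h+J^2)}|A_3|\qquad\text{for all }h\ge0.
\]
Let $\rho(F)$ be the least $h$ with $F\in A_3+hB$, or $\infty$ if there
is none. Then $\sum_F2^{-34\rho(F)}\le2^{33J^2+1}|A_3|$. Define a
probability distribution on $V$ by $p(F)=2^{-35\rho(F)}/Z$. The
normalizing constant satisfies $|A_3|\le Z\le2^{33J^2+1}|A_3|$. Also
$\E2^{\rho}\le2^{33J^2+1}$, so $\E\rho\le33J^2+1$ by Jensen's inequality.
Thus
\begin{equation}\label{eq:upper}
H(p)=\log Z+35\,\E\rho\le\log|U_0|+O(J^2).
\end{equation}
Moreover, with $\Lambda=2^{35}$,
\begin{equation}\label{eq:lip}
p(F+G)\ge p(F)/\Lambda\qquad(F\in V,\ G\in B).
\end{equation}

\emph{Step 3: choosing coordinates.} For odd $j_0\in[1,2J)$ let
\[
\mathcal G=\Bigl\{S\subset[r]:\ j_0+\sum_{i\in S}2^i\text{ is good}\Bigr\}.
\]
If $j_0$ is uniform, each fixed $S$ belongs to $\mathcal G$ with
probability at least $1-1/8-2^r/J=3/4$. Split $[r]$ into sets
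$R_1,\ldots,R_q$ of size $q$. For uniform $I\subset[r]$, let $L_i$ be the
number of proper initial segments of $I\cap R_i$ that belong to
$\mathcal G$. There are $|I\cap R_i|$ proper initial segments in all. So
we can fix $j_0$ with $\sum_i\E L_i\ge3q^2/8$. Since $L_i\le q$, this
gives $\sum_i\mathbb P(L_i\ge q/4)\ge q/8$. The $L_i$ are independent and
$L(I)\ge\max_iL_i$. Therefore
\begin{equation}\label{eq:chains}
\E\,\kappa^{L(I)}\le\kappa^{q/4}+e^{-q/8}.
\end{equation}

Let $F$ have law $p$, and write it uniquely as
\[
F=y^{j_0}\sum_{b=0}^{N-j_0}X_bz^b+F',\qquad\deg F'<j_0.
\]
At least $N-3J$ of the indices $b$ can be partitioned into cubes of the
form $\{a+\sum_{i=1}^r\gamma_i2^i:\gamma\in\{0,1\}^r\}$. Since
$1+z^{2^i}=y^{2^i}$, flipping the bits $X_b$ of a subcube with directions
$S$ adds to $F$ a polynomial $z^{b'}y^j\in V$ with
$j=j_0+\sum_{i\in S}2^i$. For $S\in\mathcal G$ this polynomial belongs to
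$B$. By (\ref{eq:lip}), Lemma \ref{lem:flip} applies to the bits of each
cube, conditionally on $F'$ and on all the other bits. Summing over the
cubes and using (\ref{eq:chains}),
\[
H(p)\ge(N-3J)\bigl(1-\kappa^{q/4}-e^{-q/8}\bigr).
\]
Here $\kappa<1$ is an absolute constant and $J^2/N\le2^{-q}$. Comparison
with (\ref{eq:upper}) proves the lemma.
\end{proof}

We return to the selected subsequence. Take
$q=\lceil C_1\log(1/\epsilon)\rceil$ with a large absolute constant
$C_1$, so that in particular $C_02^{-c_0q}\le\epsilon^2/4$. Since
$N=2^{3q^2+9}$, we can choose $C$ so that $\eta(\epsilon)\le2^{-2N}$. The
hypothesis on $k$ then implies $n\ge2^{2N}$.

Put $g_t=2x_{t+1}-1$ if $d$ selects $x_{t+1}$, and $g_t=0$ for all other
$t$. Let $G_t=g_t+\cdots+g_{t+N-1}$. If $m(t)\ge k+N$, define the
\emph{core} of $t$ as the word of length $m(t)-N$ that ends at $t$. We
discard three kinds of times $t\le n$.
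\begin{enumerate}
\item Times with $m(t)<k+N$. For $t\ge k+N$ these are first occurrences
of words of length $k+N$. So there are at most $2^{k+N+1}\le2^{1-N}n$ of
them.
\item Times whose core is not clean. A word is the core of at most
$2^{N+1}$ times, because its extension by $N+1$ bits to the left is a
first occurrence. By (\ref{eq:var}) and (\ref{eq:unclean}) there are
$O(N^22^{-N}n)$ such times.
\item Times with a clean core $c$ for which $|U_{2J}(c)|>2^J|U_0(c)|$.
The times with core $c$ are its points of level $N$, so there are
$|U_0(c)|$ of them. Each time is a point of level $N-2J$ for at most one
word, so $\sum_c|U_{2J}(c)|\le n$. Hence at most $2^{-J}n$ times are
discarded.
\end{enumerate}

Let $c$ be a remaining core. By Lemma \ref{lem:expand}, it is the core of
at least $2^{(1-\epsilon^2/4)N}$ times $t$. Their continuations
$x[t+1,t+N]$ are distinct. Otherwise Lemma \ref{lem:linear}(b) would give
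$F_t+F_{t'}=z^N$, whereas a sum of two polynomials of depth $0$ is
divisible by $y$.

Since $|c|\ge k$, the sum $G_t$ is a function of $c$ and the
continuation. For a uniformly random continuation it is a sum of $N$
martingale differences bounded by $1$. By Azuma's inequality, at most
$2^{N+1}e^{-\epsilon^2N/2}$ continuations give $|G_t|>\epsilon N$. They
account for a fraction at most $2e^{-\epsilon^2N/4}$ of the times with
core $c$.

For $C_1$ large it follows that $|G_t|\le\epsilon N$ for all but
$\epsilon n/2$ times $t\le n$. Hence
\[
\Bigl|\sum_tg_t\Bigr|\le\frac1N\sum_{t=1}^n|G_t|+N
\le\frac32\epsilon n+N\le2\epsilon n.
\]
The left side equals $|2\sum_j\xi_j-\nu|$, which is the stated bound.

Finally, suppose that the expected error rate of the coin-tossing learner
tends to $1$, so that $D_n=o(n)$. For every word $w$, the bound shows
that the numbers of occurrences of $w0$ and $w1$ in $x^{(n)}$ differ by
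$o(n)$. Normality follows by induction on $|w|$. \qed

\section{Proof of Theorem \ref{Th2}}

Both sequences are made, as in Champernowne's construction \cite{C}, by
writing out a list of words in counting order. We first determine the
precedents in such a sequence.

Let $P$ be large and $h=\lceil\sqrt P\rceil$. Denote by $\pre$ and $\suf$
the lengths of the longest common prefix and suffix of two words. Let
$w_1,\ldots,w_M$ be words with lengths in $[P,4P]$ such that
\begin{equation}\label{eq:list}
\pre(w_i,w_j)+\suf(w_i,w_j)<\min\{|w_i|,|w_j|\}\qquad(i\ne j).
\end{equation}
Call $i$ \emph{regular} if $i>1$ and $\suf(w_{i-1},w_i)\ge|w_i|-h$. A
\emph{place} is a pair $(i,p)$ with $h\le p<|w_i|$ such that
$\pre(w_i,w_j)\ge p$ for some $j<i$. Among these $j$, those that maximize
$\suf(w_i,w_j)$ are the \emph{list precedents} of the place. Denote the
maximum by $\lambda(i,p)$.

Given an initial string, we append to it the \emph{block}
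$\mu w_1\mu w_2\cdots\mu w_M$, where the \emph{marker} $\mu$ has length
$h$. Let $n$ be the total length. We identify $(i,p)$ with the time at
which the $p$-th bit of $w_i$ is written.

\begin{lem}\label{lem:list}
Let $M'$ be the number of irregular indices. The marker can be chosen so
that at all but $O(P^2(M'+2^{-h}n))$ places $(i,p)$, the match length is
$\lambda(i,p)+h+p$ and the precedents are exactly the times $(j,p)$ with
$j$ a list precedent.
\end{lem}

\begin{proof}
Call an occurrence of $\mu$ \emph{false} if it is not one of the $M$
displayed copies. A window of length $h$ meets at most one displayed
copy. If it does not coincide with that copy, it equals a uniformly
random $\mu$ with probability $2^{-h}$, as one sees by exposing the bits
of $\mu$ from the appropriate end. So we may choose $\mu$ with at most
$2^{-h}n$ false occurrences.

Let $T(i,p)$ consist of the last $\lambda(i,p)$ bits of $w_i$, then
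$\mu$, then the first $p$ bits of $w_i$. The number $p$ and the word
$T(i,p)$ determine $i$. Indeed, $w_i$ and one of its list precedents show
both values of the bit before their common suffix. So a later word with
the same prefix and suffix has a larger value of $\lambda$.

Discard a place if $T(i,p)$ occurs with its marker at a false occurrence,
or at the copy preceding $w_j$ for an irregular $j$. Discard it also if
$T(i,p)$ occurs in $w_j\mu w_j$, with markers aligned, for an irregular
$j$. Each false occurrence or irregular index discards $O(P^2)$ places.

At a remaining place, $i$ and all list precedents are regular. Every
earlier occurrence of $T(i,p)$ is at a time $(j,p)$ with $j<i$ regular
and $\pre(w_i,w_j)\ge p$. For all regular $j<i$ with
$\pre(w_i,w_j)\ge p$, (\ref{eq:list}) and $p\ge h$ give
$\suf(w_{i-1},w_{j-1})=\suf(w_i,w_j)$. The lemma follows.
\end{proof}

\emph{Proof of} (a). Identify words of length $P$ with polynomials of
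degree less than $P$, the first bit being the constant term. Put
\[
L=\lfloor1/(24\epsilon)\rfloor-1,\qquad
r_j=\lfloor(1/2-2\epsilon)P\rfloor+j^2.
\]
For $0\le j<L$, let \emph{class} $j$ consist of the words of depth $j$
and Hamming weight at most $r_j$. Let class $L$ consist of the words of
depth at least $L$ and weight at most $r_L$. List the classes in the
order $L,L-1,\ldots,0$. List each class in increasing order as binary
integers, with the first bit least significant. Let $x^{(n)}$ be the
resulting block. As $P\to\infty$, its frequency of $1$s is at most
$1/2-2\epsilon+o(1)$.

Let $w_i$ be in class $j<L$ and let $h\le p<P-j$. All earlier words are
divisible by $y^j$. So if an earlier word shares the first $p$ bits of
$w_i$, its difference from $w_i$ has degree at least $p+j$. Equality is
attained by $w_i+z^py^j$. This word belongs to an earlier class, since it
has greater depth and its weight is at most $r_j+j+1\le r_{j+1}$. Hence
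$\lambda(i,p)+p=P-1-j$ does not depend on $p$.

Let $v(s)$ be the number of words of length $P$ and weight at most $s$.
For fixed $s$ we have $v(r_0+s)/v(r_0)\to\theta^s$, where
$\theta=(1+4\epsilon)/(1-4\epsilon)<2^{12\epsilon}$ for small $\epsilon$.
Class $0$ consists of the words of odd weight at most $r_0$, so
$M\ge v(r_0)/3$ for large $P$. The translates of class $L$ by the
polynomials of degree less than $L$ are disjoint. Its size is therefore
at most
\[
2^{-L}v(r_0+L^2+L)\le3\cdot2^{-L/2}M.
\]
An index is irregular only if it is the first in its class with its last
$P-h$ bits. Filling the first $h$ bits with $20$ ones in all possible
ways gives
\[
M'\le(L+1)\,v(r_L+20)\Big/\binom h{20}=O_\epsilon(P^{-10}M).
\]
By Lemma \ref{lem:list}, only $o(n)$ rises occur outside the words of
class $L$. Thus $D_n\le(3\cdot2^{-L/2}+o(1))n$, which proves (a) for
small $\epsilon$.

\medskip
\emph{Proof of} (b). We count in base $6$, using $P$ digits with the
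first digit least significant. The six values of a digit are written, in
increasing order, as
\[
01,\qquad10,\qquad0{*}0,\qquad1{*}1,\qquad0{*}1,\qquad1{*}0.
\]
Each digit position has two \emph{entry} vertices $0,1$, a middle vertex
$*$, and two \emph{exit} vertices $0,1$. The six strings are the paths
from an entry to an exit. Join each exit to both entries of the next
position. Add a source, treated as an exit $0$ before the first position,
and join the last two exits to a sink. The $6^P$ numbers are now the
paths from source to sink.

Writing $a$ for an entry and $e$ for an exit, label the edges modulo $2$
as follows:
\[
\begin{array}{c|ccccc}
\text{edge}&e\to a&a\to e&a\to*&*\to e&e\to\text{sink}\\\hline
\text{label}&e+a&a+1&a&e+1&e
\end{array}
\]
Edges that leave the same vertex have different labels. So do edges that
enter the same vertex, since $e=a+1$ on an edge $a\to e$. Let $w_i$ be
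the label sequence of the $i$-th path, multiplied as a polynomial by
$1+z+z^2$, which lengthens it by two bits. This multiplication preserves
the first disagreement of two words as seen from either end. Hence
$\pre(w_i,w_j)$ and $\suf(w_i,w_j)$ count the common initial and final
edges of the two paths, and (\ref{eq:list}) holds.

We claim that at every place $(i,p)$, the latest list precedent differs
from $w_i$ in bit $p+1$. Let $v$ be the vertex that the $i$-th path
reaches after $p$ edges, and let $u$ be the vertex at which its last
$\lambda(i,p)$ edges begin. Let $\Pi$ be the ordered set of paths that
agree with it up to $v$ and from $u$ on. The list precedents are the
earlier members of $\Pi$, and all of them enter $u$ by the edge that the
$i$-th path does not use. We must show that the $i$-th path and its
immediate predecessor in $\Pi$ leave $v$ by different edges. Let $g$ be
the digit position that decides the edge out of $v$, and let $g'\ge g$ be
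the one that decides the edge into $u$.

If $g'>g$, the two paths differ in a digit more significant than $g$. So
in position $g$ the predecessor has the largest value, and the $i$-th
path the smallest value, consistent with the part of that digit already
read. These values are
\[
\begin{array}{c|ccccc}
\text{part read}&\text{none}&0&1&0{*}&1{*}\\\hline
\text{smallest}&01&01&10&0{*}0&1{*}1\\
\text{largest}&1{*}0&0{*}1&1{*}0&0{*}1&1{*}0
\end{array}
\]
In each column the next symbols differ.

If $g'=g$, then $\Pi$ corresponds to the digit values with a prescribed
beginning and a prescribed ending, either of which may be empty. Apart
from the set of all six values, the possibilities are
\begin{gather*}
(01,\,0{*}0,\,0{*}1),\quad(10,\,1{*}1,\,1{*}0),\quad
(10,\,0{*}0,\,1{*}0),\quad(01,\,1{*}1,\,0{*}1),\\
(01,\,0{*}1),\quad(10,\,1{*}0),\quad(0{*}0,\,0{*}1),\\
(1{*}1,\,1{*}0),\quad(0{*}0,\,1{*}0),\quad(1{*}1,\,0{*}1).
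\end{gather*}
In every case, including that of all six values, the first two members
differ both just after the prescribed beginning and just before the
prescribed ending. So the $i$-th path is the second member, and the claim
holds.

Now write the blocks for all large $P$ one after another, choosing each
marker by Lemma \ref{lem:list}. An index $i>1$ is regular unless the
carry passes the first $\lfloor h/4\rfloor$ digits. So
$M'\le6^{P-\lfloor h/4\rfloor}$, and the lemma has $o(6^P)$ exceptional
places in block $P$. Unless the last $h$ digits of the $i$-th path are
all minimal, all but $O(h)$ of the times in $\mu w_i$ are places. By the
claim, in all but $o(6^P)$ words of the block the recency learner is
right only $O(h)$ times. The preceding block has $6^{P-1}$ words, so the
exceptional words are negligible even in a prefix that ends inside block
$P$. Thus the error rate tends to $1$.

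It remains to count the $1$s. In a uniformly random path the digits are
independent, each entry and each exit is a fair bit, and a digit uses $*$
with probability $2/3$. A digit with entry $a$ and exit $e$, following an
exit $e'$, has labels $(e'+a,\,a+1)$ or $(e'+a,\,a,\,e+1)$. Away from the
ends, each bit of $w_i$ is the sum of three consecutive labels.

A sum that ends at the first label of a digit is fair, because it
contains the new entry $a$. A sum that ends at a third label equals
$e'+e+1$ and is also fair. A sum that ends at the second label equals $1$
exactly when this digit and the previous one both use $*$ or both do not.
This has probability $5/9$. So a digit contributes on average $8/3$ bits
and
\[
\frac12+\frac59+\frac23\cdot\frac12=\frac{25}{18}
\]
ones. By the law of large numbers, all but $o(6^P)$ words of block $P$
have frequency $25/48+o(1)$ of $1$s. The markers and the exceptional
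words are negligible as before. \qed

\section{Proof of Corollary \ref{Cor}}

It suffices to show that $D_n=O(n/\log n)$, since Theorem \ref{Th1} then
applies with $\epsilon=2^{-c\sqrt{\log\log\log n}}$ for large $n$. We use
the description of the sequence as a walk on de Bruijn graphs (compare
\cite{S}) and Euler's argument for closed trails.

Let $k_0\ge1$ exceed the length of the training sequence. At the second
occurrence of a word, the only precedent is its first occurrence. Hence
\begin{equation}\label{eq:two}
\begin{gathered}
\text{the first two occurrences of a word of length at least }k_0\\
\text{have different followers.}
\end{gathered}
\end{equation}

Fix $k\ge k_0$ and put $S_t=x[t-k+1,t]$. At time $t>k$ the sequence moves
from the state $S_{t-1}$ to the state $S_t$ along the edge $x[t-k,t]$.
This edge is new exactly when $m(t)\le k$. A \emph{$k$-run} is a maximal
interval $(s,e]$ of such times. The rises from $k$ to $k+1$ are the ends
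of the $k$-runs.

We claim that every $k$-run is a closed walk, that is, $S_s=S_e$. Assume
this for the earlier runs. Then the set of edges used by time $s$ has
equal in-degree and out-degree at every state. The edge at time $e+1$ is
not new, so by (\ref{eq:two}) both edges out of $S_e$ have been used by
time $e$. If $S_e\ne S_s$, three edges into $S_e$ would have been used,
which is impossible. This proves the claim.

Let $k>k_0$ and take a $k$-run $(s,e]$ other than the first. View it as a
closed walk on the words of length $k-1$, and delete the $(k-1)$-runs
inside it, which are closed as well. What remains is a closed walk whose
edges are the words $S_t$ with $s<t\le e$ and $m(t)=k$. These include
$S_e$. If this walk has at most $L$ edges, then $S_e$ is a prefix of a
periodic sequence of period at most $L$. There are fewer than $2^{L+1}$
such words. Each equals $S_e$ for at most two runs, because $x[e-k,e]$ is
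a first occurrence. So the number of $k$-runs that end before $n$ is at
most
\begin{equation}\label{eq:runs}
1+2^{L+2}+\frac1L\,\#\{t\le n:m(t)=k\}.
\end{equation}

It remains to bound the number of relevant $k$. Let $e_k$ be the end of
the first $k$-run, which starts at $s=k$. By the claim and its proof,
$e_k$ is at least the third occurrence of $x[1,k]$. All occurrences but
the first have $m\ge k$, so they come after $e_{k-1}$. Thus the least
period $\lambda$ of $x[1,k]$ is at most $e_k-e_{k-1}$.

Suppose that $2\lambda+k_0\le k$. The word $x[1,k-\lambda-1]$ has length
at least $\max\{\lambda,k_0\}$. It occurs at shifts $0$ and $\lambda$
with the same follower. It occurs at no shift in between, since
$x[1,\lambda]$ is not a power of a shorter word. This contradicts
(\ref{eq:two}). Hence $e_k-e_{k-1}>(k-k_0)/2$, and only $O(\sqrt n)$
values of $k$ have $e_k<n$.

Only finitely many times have $m(t)\le k_0$. Summing (\ref{eq:runs}) over
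the remaining $k$, with $L=\lfloor\frac14\log n\rfloor$, gives
$D_n=O(n^{3/4})+n/L=O(n/\log n)$. \qed

\begin{thebibliography}{99}

\bibitem{A} E. Ar\i kan. Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels.
\emph{IEEE Trans. Inform. Theory}, 55:3051--3073, 2009.

\bibitem{C} D. G. Champernowne. The construction of decimals normal in
the scale of ten. \emph{J. London Math. Soc.}, 8:254--260, 1933.

\bibitem{CT} J. G. Cleary and W. J. Teahan. Unbounded length contexts for
PPM. \emph{Computer Journal}, 40:67--75, 1997.

\bibitem{EM} A. Ehrenfeucht and J. Mycielski. A pseudorandom
sequence---how random is it? \emph{Amer. Math. Monthly}, 99:373--375,
1992.

\bibitem{F} H. Faure. Discr\'epance de suites associ\'ees \`a un
syst\`eme de num\'eration (en dimension $s$). \emph{Acta Arith.},
41:337--351, 1982.

\bibitem{FMG} M. Feder, N. Merhav and M. Gutman. Universal prediction of
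individual sequences. \emph{IEEE Trans. Inform. Theory}, 38:1258--1270,
1992.

\bibitem{JSA} P. Jacquet, W. Szpankowski and I. Apostol. A universal
predictor based on pattern matching. \emph{IEEE Trans. Inform. Theory},
48:1462--1472, 2002.

\bibitem{KS} J. C. Kieffer and W. Szpankowski. On the
Ehrenfeucht--Mycielski balance conjecture. In \emph{2007 Conference on
Analysis of Algorithms}, DMTCS Proc. AH, pages 19--30, 2007.

\bibitem{KN} K. Krishna and S. Nandakumar. Normality of the
Ehrenfeucht--Mycielski sequence. arXiv:1710.01325, 2017.

\bibitem{L} A. Lempel. On a homomorphism of the de Bruijn graph and its
applications to the design of feedback shift registers. \emph{IEEE Trans.
Computers}, C-19:1204--1209, 1970.

\bibitem{P} G. Petridis. New proofs of Pl\"unnecke-type estimates for
product sets in groups. \emph{Combinatorica}, 32:721--733, 2012.

\bibitem{R} J. Ratsaby. How random are a learner's mistakes?
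arXiv:0903.3667, 2009.

\bibitem{S} K. Sutner. The Ehrenfeucht--Mycielski sequence. In
\emph{Implementation and Application of Automata}, Lecture Notes in
Computer Science 2759, pages 282--293. Springer, 2003.

\end{thebibliography}

\end{document}
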